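# Optimal Data Replay in Continual Learning: A Memory Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets its tasks one at a time and must end up performing well on all of them. Data replay is the standard remedy for *catastrophic forgetting*, and it spends two resources: memory, and repeated access to old tasks. Beyond a single pass over the tasks, the best tradeoff between the two has been unknown. In this paper, we determine it. Let $L$ bound the number of mistakes of a base learner, such as a neural network trained by SGD. We prove two main results. (1) With room for $B$ examples and $c$ passes, a simple replay rule attains average error $(O(cL/B))^c$, for any number of tasks arriving in any order. (2) No learner does better, up to factors in $B$ that are logarithmic or polynomial in $c$, and neither does any other fixed replay schedule of the same length. The memory needed for error $\varepsilon$ on *each* of $M$ tasks grows as $(M/\varepsilon)^{1/c}$. The best previous upper bound had exponent $2/c$ and gained nothing from a second pass. We also show that the way replays are chosen matters exponentially. With $1+\delta$ replays per task, a few of them chosen adaptively and at random, the number of stored examples need not grow with $M$ at all. For two-layer networks trained by SGD, the tradeoff is governed by a signal-to-noise ratio.

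## 1 Introduction

In continual learning, a model is trained on a sequence of tasks and is then tested on all of them. Training on later tasks tends to destroy what was learned from earlier ones, which is known as *catastrophic forgetting* [McCloskey and Cohen, 1989]. Among the most reliable countermeasures is data replay: the learner keeps old examples in a buffer, or returns to old tasks, and trains on them again.

Ding, Xu and Ji [2026] study *full* replay for a two-layer network on signal-plus-noise data. They relate forgetting to the signal-to-noise ratio (SNR) and to the order of the tasks. Their learner has an unlimited buffer. They leave the constrained-memory setting open, and they suggest designing replay strategies that take order into account. Both issues are part of a question that does not depend on the architecture: *with a given memory and a given amount of replay, how little can a learner forget, and how should the replay be organized?*

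The strongest general answer so far is due to Chen, Papadimitriou and Peng [2022]. They show that one pass over $M$ tasks requires memory proportional to $M/\varepsilon$ to reach error $\varepsilon$ on every task, while $c$ passes need at most about $(M/\varepsilon)^{2/c}$. These bounds do not determine the exponent for any $c\ge2$. In particular, they do not say whether replaying every task once helps at all.

We determine the exponent for every $c$. Our contributions are as follows.

- **An optimal replay rule.** We turn any base learner with mistake bound $L$ into a $c$-pass continual learner with average error $\varepsilon$ that stores $O(cL\varepsilon^{-1/c})$ examples. Each pass fills its buffer with examples that all earlier passes forgot. The prediction is taken from the most recent checkpoints on which all passes agree. The rule tolerates label noise and needs no task identity at test time.
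- **A matching lower bound.** Every learner needs $\Omega(L\varepsilon^{-1/c}/c^4)$ bits for average error $\varepsilon$, and $\Omega((M/\varepsilon)^{1/c}/c^3)$ bits for error $\varepsilon$ on every task. This holds for any architecture, with unlimited samples and computation.
- **The role of replay order.** The lower bound applies to every fixed schedule with $cM$ visits, so plain cycling is near-optimal among them. In contrast, an adaptive randomized schedule with $(2+\delta)M$ visits stores a number of examples that is independent of $M$.
- **Neural networks.** For two-layer leaky-ReLU networks of any width trained by SGD, we obtain average error $(O(c/(B\cdot\mathrm{SNR}^2)))^c$ with $B$ stored examples, together with a corresponding lower bound.

## 2 Related Work

**Replay-based Continual Learning.** Experience replay trains on a small buffer alongside the current task [Lopez-Paz and Ranzato, 2017; Chaudhry et al., 2019]. Aljundi et al. [2019] replay the stored examples that suffer most from interference, and Toneva et al. [2019] find empirically that examples which are never forgotten can largely be dropped from training. Our buffer rule is in the same spirit, and we prove that it achieves the optimal exponent.

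**Theoretical Continual Learning.** Much of the theory concerns linear models. Evron et al. [2022] and Lin et al. [2023] study task order and similarity, and Banayeeanzade et al. [2024] study replay. Recent work gives sharp or nearly sharp rates under random task orderings [Dereziński and Dong, 2026; Schliserman and Koren, 2026]. For nonlinear models, Ding et al. [2026] analyze full replay, Schliserman et al. [2026] prove local convergence for homogeneous networks, and Peng et al. [2026] give recovery guarantees for dependent tasks. These works analyze particular training procedures. Like Chen et al. [2022], we ask what the best procedure can achieve with bounded memory. Section 4 gives a detailed comparison.

## 3 Preliminaries

**Problem Setup.** There are $M$ tasks. Task $m$ is a distribution $\mathcal D_m$ over examples $z=(x,y)\in\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a finite label set. A predictor $h:\mathcal X\to\mathcal Y$ is not told which task an input comes from. Its error on task $m$ is
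$$\mathrm{err}_m(h)=\mathbb P_{(x,y)\sim\mathcal D_m}\{h(x)\ne y\}.$$
A finite training set is the special case in which $\mathcal D_m$ is uniform on that set. The tasks are *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ has zero error on all of them. When $\mathcal X$ is finite, $b$ denotes the number of bits in one example.

**Learner Model.** A *base learner* $\mathcal A$ is a deterministic map from finite sequences of examples to predictors. For a neural network, we fix the initialization and take one gradient step per example. A sequence $z_1,\dots,z_j$ is a *mistake sequence* if $\mathcal A(z_1,\dots,z_{i-1})$ misclassifies $z_i$ for every $i\le j$.

**Data Replay Training.** We use the model of Chen et al. [2022], extended to arbitrary orders of replay.

**Definition 1 (Schedule and Memory).** A continual learner makes a sequence of *visits* to tasks, called its *schedule*, in which every task appears. During a visit to task $m$ it may draw any number of independent examples from $\mathcal D_m$. A *pass* visits tasks $1,\dots,M$ in order. The learner uses *memory* $S$ if the state it carries from one draw to the next fits in $S$ bits, and its output predictor is determined by its final state.

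Thus $c$ passes consist of the first encounter with the tasks and $c-1$ full replays. The memory includes everything that is retained, whether weights or examples. Scratch space for computing a state transition is not counted.

**Catastrophic Forgetting.** We measure forgetting by the error that remains at the end of training.

**Definition 2 (Average and Worst-Task Error).** A learner with output $\hat h$ achieves *average error* $\varepsilon$ if $\frac1M\sum_m\mathrm{err}_m(\hat h)\le\varepsilon$ with probability at least $2/3$. It achieves *worst-task error* $\varepsilon$ if $\max_m\mathrm{err}_m(\hat h)\le\varepsilon$ with probability at least $2/3$.

## 4 Main Results

Our upper bounds rest on one condition. Throughout, $c\ge1$ is an integer, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

**Condition 1.** There are a known $L\ge1$ and a slack function $\psi:\mathcal X\times\mathcal Y\to[0,\infty)$ such that every mistake sequence $z_1,\dots,z_j$ from the supports of the tasks satisfies
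$$j\le L+\sum_{i=1}^j\psi(z_i).$$
We write $\nu=\frac1M\sum_m\mathbb E_{z\sim\mathcal D_m}\psi(z)$ for the average slack.

If the tasks are realizable by a binary class $\mathcal H$, the condition holds with $\psi\equiv0$ whenever $L$ is at least the Littlestone dimension of $\mathcal H$. This dimension is the optimal mistake bound, and it is at most $\log_2|\mathcal H|$ [Littlestone, 1988].

For noisy or conflicting binary tasks, weighted majority satisfies the condition with $L=2.41\log_2|\mathcal H|$ and $\nu=2.41\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the least average error in $\mathcal H$ [Littlestone and Warmuth, 1994]. Corollary 1 treats networks trained by SGD.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and suppose Condition 1 holds with $\nu\le\varepsilon/(48c)$. Algorithm 1 makes $c$ passes and has the following guarantees.*

- *(Average error) It achieves average error $\varepsilon$ while storing $O(cL\,\varepsilon^{-1/c})$ examples. It draws $O(c^2L/\varepsilon)$ examples in expectation.*
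- *(Worst-task error) If $\psi\equiv0$, then run with $\varepsilon/M$ in place of $\varepsilon$, it achieves worst-task error $\varepsilon$ while storing $O(cL\,(M/\varepsilon)^{1/c})$ examples.*

*In both cases it keeps $O(\log(2cLM/\varepsilon))$ additional bits per stored example.*

**Each Replay Multiplies the Error by $L/B$.** With room for $B$ examples, Theorem 1 gives average error $(O(cL/B))^c+O(c\nu)$. The bound does not depend on the number of tasks or their order. It depends on the model only through $L$ and $\nu$. The algorithm runs in polynomial time whenever the base learner does.

The next theorem shows that this rate cannot be improved.

**Theorem 2.** *Let $M\ge2c$, and fix in advance any schedule with at most $cM$ visits. In each case below there is a binary class $\mathcal H$ such that every learner that follows the schedule, and meets the stated guarantee on all tasks realizable by $\mathcal H$, needs the stated memory.*

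- *(Average error) Let $L\ge2c+1$ and $\varepsilon\le40^{-c}$. The class has Littlestone dimension at most $L$ and $b=O(\log(L/\varepsilon))$. Average error $\varepsilon$ requires*
$$S=\Omega\big(L\,\varepsilon^{-1/c}/c^4\big).$$
- *(Worst-task error) Let $\varepsilon\le1/2$ and $M/\varepsilon\ge16^c$. The class has Littlestone dimension at most $2c+1$ and $b=O(\log(M/\varepsilon))$. Worst-task error $\varepsilon$ requires*
$$S=\Omega\big((M/\varepsilon)^{1/c}/c^3\big).$$

On both classes, Theorems 1 and 2 agree up to one logarithmic factor and a polynomial in $c$. Theorem 2 places no restriction on what the memory contains. It therefore covers regularization, generative replay and growing architectures, as well as buffers.

**No Fixed Replay Order Beats Cycling.** A schedule may replay tasks in reverse, at growing intervals, or some more often than others. By Theorem 2, no such choice improves the exponent $1/c$ if it is made before the data are seen. In particular, polylogarithmic memory at constant worst-task error requires $\Omega(\log M/\log\log M)$ visits per task on average. The situation changes when a small part of the schedule may be adaptive and random.

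**Theorem 3.** *Suppose Condition 1 holds with $\psi\equiv0$, and let $\varepsilon,\delta\in(0,1)$. There is a learner that makes two passes and at most $\delta M$ further visits, all to tasks it has already met, and achieves worst-task error $\varepsilon$. It stores $O(L^3/(\delta\varepsilon))$ examples, with $O(\log(2LM/\varepsilon))$ additional bits each.*

**Adaptive Replay Gives an Exponential Saving.** Take the second class of Theorem 2 with $c=3$ and constant $\varepsilon$. Every fixed schedule with $3M$ visits needs $\Omega(M^{1/3})$ bits. The learner of Theorem 3 makes $2.01M$ visits and needs $O(\log M)$ bits.

**The SNR Governs the Tradeoff for Two-Layer Networks.** Consider labels $y=\pm1$ and the network
$$F(\mathbf W,\mathbf x)=\sum_{r=1}^R a_r\,\sigma(\langle\mathbf w_r,\mathbf x\rangle),\qquad \sigma(t)=\max(t,\kappa t),$$
with fixed $a_r\in\{\pm R^{-1/2}\}$ and $\kappa\in(0,1]$. The base learner predicts the sign of $F$ and takes gradient steps of size $\eta$ on the logistic loss. Fix a unit vector $\mathbf u$, a signal level $\gamma>0$ and an input scale $\rho\ge\gamma$. Put
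$$\mathrm{SNR}=\frac\gamma\rho,\qquad \psi(\mathbf x,y)=\frac4{\kappa\gamma}\Big[(\gamma-y\langle\mathbf u,\mathbf x\rangle)_++(\|\mathbf x\|-\rho)_+\Big].$$

**Corollary 1.**

- *For any width and any initialization with $\|\mathbf W_0\|_F\le\eta\rho$, if $\nu\le\varepsilon/(48c)$, then Algorithm 1 with this network achieves average error $\varepsilon$ while storing $O(c\,\kappa^{-2}\,\mathrm{SNR}^{-2}\,\varepsilon^{-1/c})$ examples.*
- *Let $\mathrm{SNR}^{-2}\ge56c^2$, $\varepsilon\le40^{-c}$ and $M\ge2c$. In sufficiently high dimension there is a family of task sequences, each with $\psi\equiv0$ on its supports for some $\mathbf u$, on which every $c$-pass learner with average error $\varepsilon$ needs $\Omega(\mathrm{SNR}^{-2}\varepsilon^{-1/c}/c^5)$ bits. Each input in this family is a sum of at most $2c+2$ orthogonal features and is described by $O(\log(1/(\varepsilon\,\mathrm{SNR})))$ bits.*

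For inputs made of a feature patch $\alpha_my\mathbf v_m^*$ and a Gaussian noise patch, as in Ding et al. [2026], $\gamma$ is the joint margin of the feature patches and $\rho$ is of order $\max_m\alpha_m+\sigma_\xi\sqrt d$. Our SNR is thus a joint version of theirs, and it allows negatively correlated tasks.

**Comparison with Existing Work.** For worst-task error, the dependence of memory on $M/\varepsilon$ is as follows.

| Passes | Upper bound, Chen et al. [2022] | Lower bound for general learners, Chen et al. [2022] | This paper, upper and lower |
|---|---|---|---|
| $1$ | – | $M/\varepsilon$ | $M/\varepsilon$ |
| $2$ | $M/\varepsilon$ | – | $(M/\varepsilon)^{1/2}$ |
| $c$ | $(M/\varepsilon)^{2/c}$ | – | $(M/\varepsilon)^{1/c}$ |

Their upper bound is $(M/\varepsilon)^{2/c}\,db\cdot\mathrm{poly}(c,\log(M/\varepsilon))$ bits for realizable classes of VC dimension $d$. By Sauer's lemma we may take $L=O(db)$. Theorem 1 then halves their exponent, at the price of one more factor of $b$. Their algorithm uses fewer samples than our worst-task version when $c$ is logarithmic.

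Their multi-pass lower bound concerns only *proper* learners, which must output a member of $\mathcal H$. Such learners need memory nearly linear in $M$ for every constant $c$. So a predictor outside the class, such as our combination of checkpoints, is unavoidable in general.

The closest lower bound for general learners is due to Kane et al. [2019]. They show that two parties who learn half-planes in $r$ rounds must exchange $\tilde\Omega(\varepsilon^{-1/r})$ examples. Since $c$ passes give about $2c$ messages, this corresponds to an exponent of about $1/(2c)$.

## 5 Data Replay with $c$ Passes

This section presents the algorithm and the lemmas behind Theorems 1–3. Complete proofs are in Appendix B. We use the following notation.

- The parameters are $\lambda=\varepsilon/(48c)$, $\theta=\lambda^{1/c}$, $T=M\lceil L/\lambda^2\rceil$, and $q_p=L/(\theta^pT)$ for $p\in[c]$.
- Each pass is divided into $T$ *steps*, with $T/M$ steps per task. The task visited at step $i$ is $m(i)$.
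- The *checkpoint* $h_{p,i}$ is the model at the end of step $i$ of pass $p$.
- The measure $\mu$ is the law of $(i,z)$, where $i$ is uniform in $[T]$ and $z\sim\mathcal D_{m(i)}$.
- The pairs that pass $p$ *fails to learn*, and those that it fails to learn or later *forgets*, are
$$E_p=\{(i,z):h_{p,i}\text{ errs on }z\},\qquad F_p=\{(i,z):h_{p,t}\text{ errs on }z\text{ for some }t\ge i\}.$$
- Finally, $G_p=F_1\cap\dots\cap F_p$, and $G_0$ is the set of all pairs.

> **Algorithm 1 (Replay of Forgotten Examples).**
>
> Begin each pass $p=1,\dots,c$ with an empty *log* and an empty *buffer*. At each step $i=1,\dots,T$:
>
> 1. With probability $q_c$, draw a training example from $\mathcal D_{m(i)}$ and hold it for this step only.
> 2. Independently, with probability $q_p$, draw $z\sim\mathcal D_{m(i)}$. Add it to the buffer if $(i,z)\in G_{p-1}$.
> 3. While $\mathcal A(\text{log})$ misclassifies a held or buffered example, move the earliest drawn such example to the end of the log, with time stamp $i$.
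> 4. Define $h_{p,i}=\mathcal A(\text{log})$.
>
> At the end of the pass, keep the log and discard the buffer.
>
> **Prediction.** Given $x$, find the largest $t$ with $h_{1,t}(x)=\dots=h_{c,t}(x)$, and let $\hat h(x)$ be this common label. If there is no such $t$, output a fixed label.

The checkpoints are not stored. Each is recovered by running $\mathcal A$ on a prefix of a log. The logs therefore suffice both to test membership in $G_{p-1}$ and to evaluate $\hat h$.

**Lemma 1 (Latest Agreement).** *If $(i,(x,y))\notin G_c\cup E_1\cup\dots\cup E_c$, then $\hat h(x)=y$.*

Lemma 1 is the source of the improved exponent. A majority vote over $c$ models, as used in boosting, fails once half of the models are wrong. Our rule fails on a learned example only if *all* $c$ passes forget it, even though it does not know which pass remembered it or when it was learned.

**Lemma 2 (Geometric Decay of Forgetting).** *Suppose $\nu\le\lambda$. Conditionally on any outcome of the earlier passes, the log of pass $p$ has expected length at most $3L$, and*
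$$\mathbb E\,\mu(G_p)\le4\theta^p,\qquad \mathbb E\,\mu(E_p)\le4\lambda .$$

Each pass can therefore sample $1/\theta$ times more densely than the one before, with the same bound on its buffer size. The lemma controls forgetting at all later times at once, without a union bound over checkpoints.

For the lower bound, we first reduce an arbitrary schedule to a conversation between two parties.

**Lemma 3 (Few Alternations).** *For every schedule as in Theorem 2, there are two disjoint sets of tasks of the same size $\ell\ge M/8^c$ such that the visits to them, in time order, form at most $2c$ blocks, each belonging to one of the two sets.*

**Lemma 4 (Unavoidable Interference).** *For all integers $n,f\ge1$ there is a class $\mathcal H_{n,f}$ of Littlestone dimension at most $n(2c+1)$, and there are independent random sets $A$ and $B$, of $nf^c$ examples each, with the following property. Suppose Alice holds $A$, Bob holds $B$, and they exchange $2c$ alternating messages of $S\le nf/(6400c^3)$ bits, with Alice speaking first. Let $h$ be any predictor determined by the messages and by shared randomness. Then with probability at least $0.35$, the set $A\cup B$ is realizable by $\mathcal H_{n,f}$ and $h$ misclassifies at least $n/4$ of its examples.*

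The examples are leaves of $n$ trees of depth $2c$, and the two parties choose the branches at alternate levels. In each tree, exactly one positive and one negative example reach the same leaf. Each message can locate only one more level of the path to that leaf, so the conversation ends before the two examples can be told apart. Each party holds only $f^c$ of the $f^{2c}$ leaves, which is why the exponent is $1/c$ rather than $1/(2c)$.

## 6 Conclusion

We have determined how memory and replay trade off against forgetting. Up to logarithmic factors and a polynomial in $c$, average error $\varepsilon$ with $c$ visits per task costs memory $L\varepsilon^{-1/c}$. The same exponent governs the dependence on the number of tasks when every task must be retained. Among fixed schedules, cycling attains this exponent, while a few adaptive random replays remove the polynomial dependence on $M$.

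The results are worst-case, and several questions remain. For worst-task error and large $L$, our lower bounds give $(L+M^{1/c})\varepsilon^{-1/c}$, while our upper bound is $LM^{1/c}\varepsilon^{-1/c}$. We do not claim that the factor $L^3$ in Theorem 3, or the noise term $O(c\nu)$, is optimal. Finally, we verify Condition 1 for SGD only on leaky-ReLU networks. Any mistake bound for deeper networks, or for the cubic network of Ding et al. [2026], would carry Theorem 1 over to those models.

---

# Supplementary Materials

## A Additional Related Work

**Learning with Bounded Resources.** Balcan et al. [2012] use boosting to reduce communication in distributed learning, and the algorithm of Chen et al. [2022] builds on theirs. Haghtalab et al. [2025] trade the number of *samples* against rounds of adaptivity, with no limit on memory. Brown et al. [2022] and Li et al. [2025] prove memory lower bounds for i.i.d. streams with few samples. In our setting samples are unlimited, and the difficulty comes from the order in which they arrive.

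**Techniques.** Several of our tools have classical origins.

- Filtering examples by the failures of earlier models goes back to Schapire [1990] and Clarkson [1995].
- The leave-one-out step in Lemma 2 is a version of the sampling lemma of Gärtner and Welzl [2001], applied to a whole training trajectory.
- The intersection property behind Lemma 1 is of the kind used in quorum systems [Peleg and Wool, 1997].
- Lemma 3 is a variant of a lemma of Alon and Maass [1988].
- Lemma 4 uses round elimination for pointer chasing [Nisan and Wigderson, 1993; Klauck et al., 2001]. Its case $c=1$ is close to the one-pass instance of Chen et al. [2022], from whom we take the idea of counting the final predictor as a message.
- Lemma 5 adapts the perceptron-type argument of Brutzkus et al. [2018].

We prove the versions that we use.

## B Proof of Main Results

### B.1 Notations

We keep the notation of Section 5. Let $U_p$ be the final length of the log of pass $p$, and let $B_p$ be the number of examples ever added to its buffer. Since $T\ge L/\lambda^2$ and $\lambda=\theta^c\le\theta^p$,
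$$q_p\le q_c\le\lambda\le\theta^p,\qquad q_pT=L/\theta^p.\tag{1}$$
Every task occupies $T/M$ steps, so the average error of a predictor $h$ equals $\mu\{(i,z):h\text{ errs on }z\}$.

Information is measured in nats. For a law $P$ on a finite set, $\mathrm{dist}(P)$ is its total variation distance from the uniform law on that set. Pinsker's inequality states that $\mathrm{dist}(P)\le\sqrt{\mathrm{KL}(P\,\|\,\mathrm{uniform})/2}$.

### B.2 Proof of Theorem 1

**Proof of Lemma 1.** The pair lies in no $E_p$, so $h_{p,i}(x)=y$ for all $p$. Hence the last step $t$ at which all passes agree on $x$ exists and satisfies $t\ge i$. The pair is not in $G_c$, so some pass $p$ has $h_{p,t'}(x)=y$ for all $t'\ge i$. Therefore $\hat h(x)=h_{p,t}(x)=y$. ∎

**Proof of Lemma 2.** Condition on the earlier passes, so that $G_{p-1}$ is fixed. Each step $i$ has a *training slot* and a *replay slot*, corresponding to lines 1 and 2 of the algorithm. Give each slot $s$ its coin and an example $z_s\sim\mathcal D_{m(i)}$, all independent. The algorithm sees $z_s$ only if the coin shows heads. Call $s$ *used* if its example is moved to the log.

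*Length of the log.* The log is a mistake sequence, and each slot contributes to it at most once. By Condition 1 and (1),
$$\mathbb EU_p\le L+\mathbb E\sum_{s\text{ heads}}\psi(z_s)=L+(q_c+q_p)T\nu\le L+\frac{2L\nu}{\lambda}\le3L .$$

*Removing one slot.* Fix a slot $s$, and consider the run of pass $p$ in which its coin is forced to tails. Denote the sets produced by this run by $E_p^{-s}$ and $F_p^{-s}$. They are independent of the coin of $s$ and of $z_s$.

Suppose that $s$ is not used in the real run. Then line 3 never selects it, so by induction the two runs make the same updates at the same steps. If moreover $z_s$ is held or buffered in the real run, then line 3 ends only when $z_s$ is classified correctly. So every checkpoint formed while $z_s$ is held or buffered is correct on it.

*Replay slots.* Let $s$ be the replay slot of step $i$. Suppose its coin shows heads and $(i,z_s)\in G_{p-1}\cap F_p^{-s}$. Then $z_s$ enters the buffer. If $s$ were not used, $z_s$ would stay there until step $T$, and the previous paragraph would give $(i,z_s)\notin F_p=F_p^{-s}$, a contradiction. Hence $s$ is used. By independence,
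$$
\begin{aligned}
\mathbb P\{s\text{ is used}\}&\ge q_p\,\mathbb E\,\mathcal D_{m(i)}\{z:(i,z)\in G_{p-1}\cap F_p^{-s}\}\\
&\ge q_p\Big(\mathbb E\,\mathcal D_{m(i)}\{z:(i,z)\in G_p\}-q_p\Big).
\end{aligned}
$$
The second inequality holds because $F_p=F_p^{-s}$ unless the coin shows heads, which has probability $q_p$. Summing over $i$ gives
$$3L\ge q_pT\,\big(\mathbb E\mu(G_p)-q_p\big).$$
By (1), $\mathbb E\mu(G_p)\le3\theta^p+q_p\le4\theta^p$.

*Training slots.* In the same way, the training slot $s$ of step $i$ is used whenever its coin shows heads and $(i,z_s)\in E_p^{-s}$. This gives $3L\ge q_cT\,(\mathbb E\mu(E_p)-q_c)$, and so $\mathbb E\mu(E_p)\le4\lambda$. ∎

**Proof of Theorem 1.** By Lemmas 1 and 2, the expected average error of $\hat h$ is at most
$$\mathbb E\mu(G_c)+\sum_{p=1}^c\mathbb E\mu(E_p)\le4(c+1)\lambda\le\varepsilon/6 .$$
The buffer of pass $p$ satisfies
$$\mathbb EB_p=q_pT\,\mathbb E\mu(G_{p-1})\le\frac L{\theta^p}\cdot4\theta^{p-1}=\frac{4L}\theta .$$
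The learner never holds more than $2+\sum_p(U_p+B_p)$ examples. This quantity has mean at most $2+7cL/\theta$, and
$$1/\theta=(48c/\varepsilon)^{1/c}\le48\,\varepsilon^{-1/c}.$$

Let the learner abort if it would hold more than $6(2+7cL/\theta)$ examples. By Markov's inequality, aborting has probability at most $1/6$, and so does an average error above $\varepsilon$ in the run without aborting. The learner therefore succeeds with probability at least $2/3$, and it always stores $O(cL\varepsilon^{-1/c})$ examples.

Each time stamp, pass index or counter takes $O(\log(cT))$ bits. The expected number of draws is $\sum_p(q_c+q_p)T\le2cL/\lambda=O(c^2L/\varepsilon)$.

The worst-task statement follows because average error $\varepsilon/M$ implies $\max_m\mathrm{err}_m\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

**Proof of Lemma 3.** Suppose $x$ tasks are visited more than $c$ times. Every task is visited, so $x(c+1)+(M-x)\le cM$. Hence $M-x\ge M/c\ge2$ tasks are visited at most $c$ times. Append idle visits to the schedule so that each of these is visited exactly $c$ times. Choose two disjoint sets of them, each of size $\lfloor(M-x)/2\rfloor\ge M/(3c)$.

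The *$i$-th group* of a set consists of the $i$-th visits to its tasks. We list the $2c$ groups one at a time, shrinking the sets as we go.

Suppose both sets have size $\ell$ and both have unlisted groups. Consider the first unlisted group of each. Take the earliest time at which $\lceil\ell/2\rceil$ visits of one of these two groups have occurred. List that group, and keep only the $\lceil\ell/2\rceil$ tasks of its set that made these visits. In the other group, at least $\ell-\lceil\ell/2\rceil+1\ge\lceil\ell/2\rceil$ visits have not yet occurred. Keep $\lceil\ell/2\rceil$ of the corresponding tasks. The newly listed group now precedes every unlisted group of the other set, and further shrinking preserves this.

After at most $2c-1$ such steps, all groups of one set are listed. Append the remaining groups of the other set. For any two groups from different sets, the one listed first entirely precedes the other. Merging consecutive groups of the same set gives at most $2c$ blocks in time order. The final size is at least $M/(3c\,2^{2c-1})\ge M/8^c$. ∎

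**Proof of Lemma 4.** Put $K=2c$ and $Q=20n$.

*Step 1: the class.* The inputs are the pairs $(k,w)$ with $k\in[n]$ and $w\in[f]^K\times[Q]$, together with a dummy input $x_0$. We view $w$ as a string of length $K+1$. A hypothesis is given by one such string $\zeta^k$ for each $k$:
$$h_\zeta(k,w)=(-1)^{\mathrm{lcp}(w,\zeta^k)},\qquad h_\zeta(x_0)=+1,$$
where $\mathrm{lcp}$ is the length of the longest common prefix.

To bound the Littlestone dimension, maintain for each $k$ a known prefix $v$ of $\zeta^k$, initially empty, and predict $(-1)^{\mathrm{lcp}(w,v)}$. A mistake implies $\mathrm{lcp}(w,\zeta^k)>|v|$, so it reveals the next symbol of $\zeta^k$. There are thus at most $n(K+1)$ mistakes.

*Step 2: the random examples.* For each $k$, take a complete $f$-ary tree whose nodes at depth $t$ are the strings in $[f]^t$, for $0\le t\le K$. Choose the following independently and uniformly:

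- a pointer $\pi(v)\in[f]$ at each node of depth less than $K$;
- a tag $\alpha(v)\in[Q]$ at each node of depth $K-1$;
- a tag $\beta(v)\in[Q]$ at each leaf.

The *record* $\mathrm{rec}(v)$ consists of everything chosen at $v$. Alice's input is the set of records at odd depths, and Bob's is the set of records at even depths. In particular, Alice has the tags $\alpha$ and Bob has the tags $\beta$.

A leaf $s=s_1\cdots s_K$ *follows* a player if $s_{t+1}=\pi(s_{\le t})$ at every depth $t<K$ that belongs to this player. Exactly $f^c$ leaves in each tree follow each player. Define
$$
\begin{aligned}
A&=\big\{\big((k,\,s\,\alpha(s_{<K})),\,+1\big):s\text{ follows Alice in tree }k\big\},\\
B&=\big\{\big((k,\,s\,\beta(s)),\,-1\big):s\text{ follows Bob in tree }k\big\}.
\end{aligned}
$$
Each set depends only on its owner's input.

In tree $k$, let $P_t$ be the node reached from the root by following $t$ pointers. The leaf $P_K$ is the only one that follows both players. Call its two examples *special*.

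Set $\zeta^k=P_K\,\beta(P_K)$. Any other leaf that follows Alice leaves the path at one of Bob's nodes. Its common prefix with $\zeta^k$ has even length, so $h_\zeta$ labels it $+1$. Likewise, $h_\zeta$ labels Bob's other leaves $-1$. Bob's special example has common prefix length $K+1$ and is labeled $-1$. Alice's has common prefix length $K$ and is labeled $+1$, provided that $\alpha(P_{K-1})\ne\beta(P_K)$. Hence $A\cup B$ is realizable with probability at least $1-n/Q=0.95$.

*Step 3: information per tree.* Fix the shared randomness. Let $\Pi=(\Pi_1,\dots,\Pi_K)$ be the messages, let $X^k$ be all the records of tree $k$, and let $I_k=I(X^k;\Pi)$. The trees are independent, so
$$\sum_kI_k\le H(\Pi)\le KS.\tag{2}$$

Fix $k$ and put $\tau_k=\sqrt{I_k/(2f)}$. For $t\in[K]$, let $W_t=(\Pi_{\le t},P_{t-1})$, and let $j_t=\pi(P_{t-1})$ be the $t$-th symbol of the path. We use two facts.

- The sender of $\Pi_t$ owns the records at depth $t$. The other player owns those at depth $t-1$.
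- Each event $\{W_t=w\}$ is the intersection of an event about Alice's input and an event about Bob's. So the two inputs are independent given $W_t$.

For $j\in[f]$, define
$$g_t(W_t,j)=\mathrm{dist}\big(\mathrm{Law}(\mathrm{rec}(P_{t-1}j)\mid W_t)\big),\qquad \Delta_t=\mathbb E\,\mathrm{dist}\big(\mathrm{Law}(\mathrm{rec}(P_{t-1})\mid W_t)\big).$$
Given $P_{t-1}$, the records of its $f$ children are independent and uniform. These records and $P_{t-1}$ are functions of $X^k$. Therefore
$$\sum_{j=1}^fI\big(\mathrm{rec}(P_{t-1}j);\Pi_{\le t}\mid P_{t-1}\big)\le I\big((\mathrm{rec}(P_{t-1}j))_{j\in[f]};\Pi_{\le t}\mid P_{t-1}\big)\le I_k .$$
The $j$-th term on the left is the expected KL divergence of $\mathrm{Law}(\mathrm{rec}(P_{t-1}j)\mid W_t)$ from uniform. By the inequalities of Pinsker and Jensen,
$$\frac1f\sum_{j=1}^f\mathbb E\,g_t(W_t,j)\le\tau_k.\tag{3}$$

*Step 4: the next record stays hidden.* The root belongs to Bob and $\Pi_1$ depends only on Alice's input, so $\Delta_1=0$.

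Let $t<K$. The variable $W_{t+1}$ adds $j_t$ and $\Pi_{t+1}$ to $W_t$. Given $W_t$, both are functions of the input of the player who did not send $\Pi_t$. By conditional independence, they do not change the law of the records at depth $t$. Hence
$$\Delta_{t+1}=\mathbb E\,g_t(W_t,j_t).$$
The symbol $j_t$ is a coordinate of $\mathrm{rec}(P_{t-1})$, and $0\le g_t\le1$. Replacing $j_t$ by an independent uniform symbol thus changes this expectation by at most $\Delta_t$. With (3), we get $\Delta_{t+1}\le\Delta_t+\tau_k$, and so
$$\Delta_K\le(K-1)\tau_k.\tag{4}$$

*Step 5: the special examples look alike.* The variable $W_K$ determines $h$ and the first $K-1$ symbols of both special examples. Consider their last two symbols, which lie in $[f]\times[Q]$.

For Alice's example these form $\mathrm{rec}(P_{K-1})$. Its law given $W_K$ has expected distance $\Delta_K$ from uniform.

For Bob's example they form $(j_K,\beta(P_{K-1}j_K))$. Given $W_K$, the symbol $j_K$ is independent of Bob's tags. First replace $j_K$ by a uniform symbol, and then replace the tag by a uniform tag. By (3), the expected distance from uniform is at most $\Delta_K+\tau_k$.

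Let $\omega$ be the fraction of pairs $(j,a)\in[f]\times[Q]$ with $h(k,P_{K-1}ja)=+1$. It is a function of $W_K$. By (4), the expected number of special examples in tree $k$ that $h$ misclassifies is at least
$$\big(\mathbb E[1-\omega]-\Delta_K\big)+\big(\mathbb E[\omega]-\Delta_K-\tau_k\big)\ge1-2K\tau_k .$$

*Step 6: summing over the trees.* Let $Z\le2n$ be the total number of misclassified special examples. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb EZ\ge n\Big(1-2K\sqrt{\tfrac{KS}{2nf}}\Big)=n\Big(1-\sqrt{\tfrac{16c^3S}{nf}}\Big)\ge0.95\,n .$$
Therefore $\mathbb P\{Z\ge n/4\}\ge(0.95-0.25)/(2-0.25)=0.4$. This holds for every value of the shared randomness. Subtracting the probability of non-realizability, which is at most $0.05$, proves the lemma. ∎

**Proof of Theorem 2.** Take the two sets of tasks from Lemma 3. Give Alice the set that owns the first block, and give Bob the other. Alice builds her tasks from $A$, and Bob builds his from $B$. Every other task is the point mass on $(x_0,+1)$, which both players know.

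The players simulate the learner, using shared randomness for its coins and its draws. The owner of a block runs the learner until the next block begins, and then sends its state. The owner of the last block runs it to the end and sends the final state. If the learner's behavior is undefined on a non-realizable input, we define it arbitrarily. After padding, this gives $2c$ messages of $S$ bits that determine $\hat h$.

Suppose that $S\le nf/(6400c^3)$. By Lemma 4, there is a realizable pair $(A,B)$ for which $\hat h$ misclassifies at least $n/4$ examples with probability at least $0.35>1/3$. It remains to choose $n$, $f$ and the tasks so that this event violates the guarantee.

*Average error.* Let
$$n=\Big\lfloor\frac L{2c+1}\Big\rfloor\ge\frac L{6c},\qquad f=\Big\lfloor\frac{\varepsilon^{-1/c}}{40}\Big\rfloor\ge\frac{\varepsilon^{-1/c}}{80}.$$
Let each of Alice's tasks be uniform on $A$, and each of Bob's be uniform on $B$. Misclassifying $n/4$ examples gives average error at least
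$$\frac\ell M\cdot\frac{n/4}{nf^c}\ge\frac1{4(8f)^c}\ge\frac{5^c\varepsilon}4>\varepsilon .$$
Hence a successful learner has $S>nf/(6400c^3)=\Omega(L\varepsilon^{-1/c}/c^4)$.

*Worst-task error.* Let $n=1$ and
$$f=\Big\lfloor\frac{(M/\varepsilon)^{1/c}}{16}\Big\rfloor\ge\frac{(M/\varepsilon)^{1/c}}{32},$$
so that $f^c\le\ell/(2\varepsilon)$. Each player splits their $f^c$ examples as evenly as possible among their $\ell$ tasks. A task is uniform on its share, or is the dummy task if its share is empty. Each share has at most $\lceil1/(2\varepsilon)\rceil<1/\varepsilon$ examples. So one misclassified example gives some task an error above $\varepsilon$. Hence $S>f/(6400c^3)=\Omega((M/\varepsilon)^{1/c}/c^3)$.

In both cases the domain has $20n^2f^{2c}+1$ points, which gives the stated values of $b$. ∎

### B.4 Proof of Theorem 3

Run Algorithm 1 with $c=2$ and $\lambda=\varepsilon/(72M)$, with $\theta$, $T$ and $q_p$ defined from $\lambda$ as before. The second pass and the prediction rule are unchanged. In the first pass, replace the buffer by spot checks, as follows.

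Let $J=\lfloor\delta M/L\rfloor$. At step $t$, the model is updated if a training example is drawn and misclassified. After every update, the new model is tested on up to $J-1$ independent examples. Each is obtained by choosing $i\in[t]$ uniformly and visiting task $m(i)$. At the first failed test, the failing example is appended to the log with time stamp $t$, and testing restarts with the updated model. A model that passes all its tests is *accepted* and becomes $h_{1,t}$. If $J\le1$, no tests are made.

*Visits.* The log is a mistake sequence, so there are at most $L$ updates. Each causes at most $J$ extra visits, including the return to the current task. The total is at most $LJ\le\delta M$.

*Learning in the first pass.* Let $e_i=\mathbb E\,\mathrm{err}_{m(i)}(h_{1,i-1})$, where $h_{1,0}$ is the initial model. The training example of step $i$ causes an update with probability $q_2e_i$, so $q_2\sum_ie_i\le L$. Also, $h_{1,i}=h_{1,i-1}$ unless a training example is drawn. By (1),
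$$\mathbb E\mu(E_1)\le\frac L{q_2T}+q_2\le2\lambda .$$

*Forgetting in the first pass.* Suppose $J\ge1$. If $(i,z)\in F_1\setminus E_1$, then some model accepted at a step $t>i$ errs on $z$.

Consider a model whose testing starts at step $t$, and condition on the past. Let $e$ be the probability that it fails one test. The pairs $(i,z)$ with $i\le t$ on which it errs have $\mu$-measure $et/T\le e$. It is accepted with probability $(1-e)^{J-1}$. Its expected contribution to $\mu(F_1\setminus E_1)$ is thus at most $e(1-e)^{J-1}\le1/J$.

At most $L$ models are tested, and $J\ge\delta M/(2L)$. Therefore
$$\mathbb E\mu(F_1)\le2\lambda+\frac{2L^2}{\delta M}.$$
If $J=0$, the right side exceeds $1$, so the bound still holds.

*The second pass.* The proof of Lemma 2 does not depend on how $G_1=F_1$ was produced. It gives $\mathbb E\mu(G_2)\le4\lambda$ and $\mathbb E\mu(E_2)\le4\lambda$. By Lemma 1, the expected average error is at most $10\lambda\le\varepsilon/(6M)$. The two logs have at most $L$ entries each, and
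$$\mathbb EB_2=\frac L\lambda\,\mathbb E\mu(F_1)\le2L+\frac{144L^3}{\delta\varepsilon}.$$
Abort if the buffer would exceed six times this bound. As in Theorem 1, Markov's inequality shows that with probability at least $2/3$ the learner does not abort and $\sum_m\mathrm{err}_m(\hat h)\le\varepsilon$. ∎

### B.5 Proof of Corollary 1

The upper bound follows from Theorem 1 and Lemma 5 below.

For the lower bound, we embed $\mathcal H_{n,f}$ in Euclidean space. Take orthonormal features $\mathbf e_0$ and $\mathbf e_{k,v}$, one for each $k$ and each prefix $v$ of length $0,\dots,K+1$. Define $\phi(x_0)=\mathbf e_0$ and
$$\phi(k,w)=\sum_{j=0}^{K+1}\mathbf e_{k,w_{\le j}},\qquad \mathbf w_\zeta=\mathbf e_0+\sum_{k=1}^n\Big(\mathbf e_{k,\emptyset}+2\sum_{j=1}^{K+1}(-1)^j\,\mathbf e_{k,\zeta^k_{\le j}}\Big).$$
Since $1+2\sum_{j=1}^l(-1)^j=(-1)^l$, we have $\langle\mathbf w_\zeta,\phi(x)\rangle=h_\zeta(x)$ for every input $x$. Moreover,
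$$\|\phi(x)\|^2\,\|\mathbf w_\zeta\|^2\le(2c+2)\big(1+n(8c+5)\big)\le56c^2n .$$

Take $n=\lfloor\mathrm{SNR}^{-2}/(56c^2)\rfloor$, and scale all inputs by $\rho/\sqrt{2c+2}$. Every example labeled by $h_\zeta$ then has norm at most $\rho$ and margin at least $\gamma$ along $\mathbf u=\mathbf w_\zeta/\|\mathbf w_\zeta\|$. So $\psi$ vanishes on these examples. The average-error argument of Theorem 2 gives
$$S>\frac{nf}{6400c^3}=\Omega\big(\mathrm{SNR}^{-2}\varepsilon^{-1/c}/c^5\big).\qquad∎$$

## C Supplementary Lemmas

**Lemma 5 (Mistake Bound for SGD).** *If $\|\mathbf W_0\|_F\le\eta\rho$, the network of Section 4 satisfies Condition 1 with $L=12/(\kappa\,\mathrm{SNR})^2$ and the slack $\psi$ defined there.*

**Proof.** Let $(\mathbf x_i,y_i)_{i\le j}$ be a mistake sequence, so that $y_iF(\mathbf W_{i-1},\mathbf x_i)\le0$ for all $i$. The update is $\mathbf W_i=\mathbf W_{i-1}+\eta g_i\mathbf V_i$, where
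$$g_i=\frac1{1+e^{y_iF(\mathbf W_{i-1},\mathbf x_i)}}\in[\tfrac12,1],$$
and $\mathbf V_i$ has rows $y_ia_r\sigma'(\langle\mathbf w_r,\mathbf x_i\rangle)\,\mathbf x_i$, with $\sigma'\in[\kappa,1]$.

By homogeneity, $\langle\mathbf W_{i-1},\mathbf V_i\rangle=y_iF(\mathbf W_{i-1},\mathbf x_i)\le0$. Also $\|\mathbf V_i\|_F\le\|\mathbf x_i\|$. Hence $\|\mathbf W_j\|_F^2\le\|\mathbf W_0\|_F^2+\eta^2\sum_i\|\mathbf x_i\|^2$, and the triangle inequality gives
$$\|\mathbf W_j\|_F\le\eta\rho+\eta\rho\sqrt j+\eta\sum_i(\|\mathbf x_i\|-\rho)_+ .\tag{5}$$

Let $\mathbf U$ have rows $a_r\mathbf u$, so that $\|\mathbf U\|_F=1$. Then $g_i\langle\mathbf U,\mathbf V_i\rangle=\chi_i\,y_i\langle\mathbf u,\mathbf x_i\rangle$ for some $\chi_i\in[\kappa/2,1]$. This is at least $\kappa\gamma/2-(\gamma-y_i\langle\mathbf u,\mathbf x_i\rangle)_+$. Summing over $i$,
$$\langle\mathbf U,\mathbf W_j-\mathbf W_0\rangle\ge\frac{\eta j\kappa\gamma}2-\eta\sum_i(\gamma-y_i\langle\mathbf u,\mathbf x_i\rangle)_+ .\tag{6}$$

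The left side of (6) is at most $\|\mathbf W_j\|_F+\eta\rho$. Put $\Lambda=\rho/(\kappa\gamma)\ge1$. Combining (5) and (6),
$$j\le4\Lambda+2\Lambda\sqrt j+\frac12\sum_i\psi(\mathbf x_i,y_i).$$
Since $2\Lambda\sqrt j\le j/2+2\Lambda^2$, we conclude that $j\le12\Lambda^2+\sum_i\psi(\mathbf x_i,y_i)$. ∎
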